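# Optimally Trained Generative Stochastic Networks with Noisy Binary Units Mix Above Capacity and Freeze Below It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Generative Stochastic Network (GSN) samples by alternating a noisy encoder with a decoder, both trained to reconstruct their input. Existing theory gives no rate for this Markov chain, and the loss seems to reward a chain that never moves. We analyze what training does when the latent state consists of $m$ binary units, corrupted independently by a fixed symmetric noise of total Shannon capacity $C$. Our results concern the population loss, with unrestricted encoders and decoders.

Suppose the min-entropy of the data exceeds $C$ by a large multiple of $\sqrt{m\log m}$. Then every network within $o(1/m)$ of the optimal loss mixes in $O(\log m)$ steps from a typical data point, however numerous and well separated the modes are. If the margin is linear in $m$ and the excess loss is exponentially small, the chain has a cutoff whose time and shape do not depend on the data. If instead the data have at most $e^{C-\Omega(m)}$ points, the same accuracy freezes the chain for exponentially many steps.

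For finitely supported data with a linear margin, and noise such as salt-and-pepper or Gaussian, local optimality suffices. Every locally optimal deterministic encoder, with its exact decoder, has a constant spectral gap and mixes in $O(m)$ steps from every start. The main tool is an inequality that bounds the information a chain retains by the predictability of each hidden unit from the others.

## 1 Introduction

Generative Stochastic Networks (Bengio et al., 2014) replace density estimation by reconstruction. An encoder maps $X$ to a noisy latent state $H$, a decoder learns the law of $X$ given $H$, and alternating the two gives a Markov chain. If the decoder is exact and the chain is ergodic, its stationary law is the data distribution (Bengio et al., 2013b, 2014; Alain et al., 2016).

Ergodicity says little when the modes of the data are far apart. Bengio et al. (2014) introduced a learned latent state to address this difficulty. They were guided by the hypothesis that well-trained representations disentangle the data and therefore mix faster (Bengio et al., 2013a). They also warned that a trained encoder might learn to defeat its noise, and they left the analysis of the training criterion open.

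Later work on encode–decode chains establishes convergence without a rate (Creswell et al., 2016; Grover and Ermon, 2019). The closest is that of Choi et al. (2019), who train a binary code through a noisy channel with the loss studied here and prove that the optimal chain is ergodic. Rates for a fixed Gaussian corruption are known under assumptions such as isoperimetry of the data (Chen et al., 2022), but these deteriorate when modes are well separated. We know of no earlier proof that reconstruction training itself produces rapid mixing.

The contributions of this paper are as follows.

**1 – A threshold:** For $m$ binary units with independent symmetric noise, the behavior of nearly optimal GSNs changes at the capacity $C$. They mix in $O(\log m)$ steps from a typical data point if the min-entropy is sufficiently above $C$. They freeze if the logarithm of the support size is sufficiently below $C$ (Theorem 1). Nothing is assumed about the geometry of the data.

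**2 – Disentangling implies mixing:** For any distribution of codes, exact Gibbs sampling forgets its starting point geometrically fast, down to a level proportional to the redundancy of the hidden units (Theorem 2).

**3 – Universality:** With a linear entropy margin and exponentially small excess loss, the average distance to the data distribution follows the same limiting curve as if the data were independent bits (Theorem 3).

**4 – Local optima:** For finitely supported data with a linear margin, and under a moment condition on the noise, consider a deterministic encoder that cannot be improved by changing one codeword. It is exponentially close to the global optimum in loss. With its exact decoder, it has a constant spectral gap and mixes in $O(m)$ steps from every start (Theorem 4).

**5 – Example:** Theorems 1 and 3 extend to the noisy tanh units of Bengio et al. (2014), when the output noise has standard deviation above 1 (Section 4).

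These results describe minimizers of the population loss over unrestricted function classes. We make no claim about the cost of finding them.

## 2 Coding away the noise

Minimizing reconstruction loss amounts to maximizing the mutual information $I(X;H)$ (Vincent et al., 2010). The noise caps this information at its capacity $C$.

If the data fit within the cap, the best encoder is an error-correcting code. The decoder then recovers $X$ almost every time, and the chain stands still. It can be ergodic and have the right stationary law while being useless as a sampler. Related entropy criteria describe when a diffusion model, whose corruption is fixed, collapses onto its training set (Biroli et al., 2024; Hunt et al., 2026).

If the data do not fit, the encoder tries to fill the channel. This forces the noisy units to be nearly independent, as in the link between information maximization and factorial codes (Nadal and Parga, 1994; Bell and Sejnowski, 1995).

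Mixing does not follow immediately, because the *clean* codes can remain very dependent. They may occupy an exponentially small fraction of the cube and lie at distance $\Omega(m)$ from one another. Rough independence of the noisy units is also insufficient. Capacity-approaching codes have outputs within $o(m)$ nats of a product law (Polyanskiy and Verdú, 2014), yet they are decoded reliably.

The quantity we use is how well each clean unit can be predicted from the *other* noisy units. A chain can keep information for a long time only by correcting errors, and correcting errors requires such predictions. We prove this in Section 3.1, and then show that training above capacity makes the predictions worthless.

## 3 GSNs with a trained encoder

**The noise.** Each unit $u\in\{\pm1\}$ passes independently through a symmetric channel. We represent the output by a sufficient statistic, the posterior mean $s$ of a uniformly random input. The channel is then specified by a symmetric probability measure $q$ on $[-1,1]$, and input $u$ produces the law $(1+us)\,q(ds)$. Put

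$$\theta=\int s^2dq,\qquad \tau=\int|s|\,dq,\qquad c=\int(1+s)\log(1+s)\,dq .$$

We assume $0<\theta<1$, so that $0<\tau<1$. Salt-and-pepper noise at rate $r$ has $\theta=(1-r)^2$. Dropout at rate $r$ has $\theta=1-r$. A Gaussian output $y\sim N(u,\sigma^2)$ corresponds to $s=\tanh(y/\sigma^2)$.

For $u\in\{\pm1\}^m$, define

$$Q^*=q^{\otimes m},\qquad w_u(h)=\prod_{i=1}^m(1+u_ih_i),\qquad W_u=w_uQ^* .$$

Then $\mathrm{KL}(W_u\|Q^*)=mc$ for every $u$, and $C=mc$ is the capacity.

**The network.** The data distribution $P$ lives on a standard Borel space. It has a density and finite entropy $\mathrm{Ent}(P)$ with respect to a base measure, which is counting measure for discrete data. A GSN is the chain

$$U_t\sim f(\cdot\mid X_t,H_t),\qquad H_{t+1}\sim W_{U_t},\qquad X_{t+1}\sim g(\cdot\mid H_{t+1}).$$

The encoder $f$ is any Markov kernel, so it may be deep, recurrent and internally noisy. The decoder $g$ is any conditional density.

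We take $X_0\sim P$. As in Theorem 2 of Bengio et al. (2014), we require $H_0$ and $H_1$ to have the same conditional law given $X_0$. This is no restriction if $f$ ignores $H_t$.

The *loss* is $L=-\mathbb E\log g(X_0\mid H_1)$. Its infimum over all GSNs is $L^*$, and $\varepsilon=L-L^*$ is the *excess loss*. We also write

$$\Delta=L-\mathrm{Ent}(P)+C,\qquad d(t)=\mathbb E\,\big\|\mathrm{law}(X_t\mid X_0)-P\big\|_{TV}.$$

Thus $d(t)$ is small when the chain, started at a typical data point, has produced a fresh sample of $P$.

Fix $\kappa$ with $\max(\theta,\frac12)<\kappa<1$. Positive constants $K$ and $b$ may change from line to line. They depend only on $q$, on $\kappa$, and on the margin parameter $a$ where one appears.

**Theorem 1.** *Let $1\le A\le m$ and $\delta_A=Kme^{-bA^2/m}$. Consider any GSN with excess loss $\varepsilon$.*

*(a)* **If** *$P(\{x\})\le e^{-C-A}$ for every $x$,* **then** *$\Delta\le\varepsilon+\delta_A$, and for all $t\ge1$,*

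$$d(t)\le K\sqrt m\,\big(\kappa^{t/2}+\sqrt\Delta\big)+2t\sqrt\Delta .$$

*(b)* **If** *$P$ is supported on at most $e^{C-A}$ points,* **then**

$$\Pr[X_s\ne X_0\text{ for some }s\le t]\le t\,(\varepsilon+\delta_A).$$

In (a), let $A$ be a large multiple of $\sqrt{m\log m}$ and let $\varepsilon=o(1/m)$. Then $d(t)\to0$ at some $t=O(\log m)$. In (b), a margin $A=\Omega(m)$ and an excess loss $\varepsilon=e^{-\Omega(m)}$ freeze the chain for $e^{\Omega(m)}$ steps.

For data uniform on $e^{C+A}$ points, the optimal reconstruction distribution has entropy about $A$. So the chain in (a) mixes even when $H$ retains all but a vanishing fraction of the information in $X$.

We prove the theorem in the next two subsections.

### 3.1 Redundancy controls mixing

Let $\mu$ be any law on $\{\pm1\}^m$. Draw $U\sim\mu$ and $H\sim W_U$. The law of $H$ is $Q=FQ^*$, where $F=\sum_u\mu(u)w_u$. Define the *redundancy*

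$$J(\mu)=\sum_{i=1}^m\mathbb E\,p_i^2,\qquad p_i=\mathbb E[U_i\mid H_{-i}].$$

If $F_{-i}$ denotes the density of $H_{-i}$, then

$$F=F_{-i}\,(1+p_ih_i).\tag{1}$$

The *code chain* of $\mu$ starts from $U_0\sim\mu$ and alternates $H_{t+1}\sim W_{U_t}$ with $U_{t+1}\sim\mu(\cdot\mid H_{t+1})$. Its transition operator $\Gamma$ is reversible and positive semidefinite on $L^2(\mu)$.

**Theorem 2.** **If** *$V$ and $U$ are conditionally independent given $H$,* **then**

$$I(V;U)\le\kappa\,I(V;H)+KJ(\mu).$$

*Consequently, the code chain of every $\mu$ satisfies*

$$I(U_0;U_t)\le\kappa^tC+KJ(\mu)\qquad(t\ge1).$$

For uniform $\mu$ we have $J=0$, and this reduces to the tensorization of strong data processing inequalities (Ahlswede and Gács, 1976). The proof adapts the usual single-letter argument. It uses the exact product structure of $H$ given $U$, so that only one-coordinate marginals of the posterior need to be controlled.

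We begin with a single unit. Let

$$\psi(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x),$$

which is the convex conjugate of $\log\cosh$.

**Lemma 1.** *Let $\rho$ be a probability density with respect to $q$, and let $\beta=\int s\rho\,dq$. For every $\alpha\in[-1,1]$,*

$$\psi(\alpha)\le\kappa\,\mathrm{KL}(\rho q\|q)+K(\alpha-\beta)^2 .$$

*Proof.* The first part is a comparison with the erasure channel; compare Nair and Wang (2016). Put $\kappa_0=\max(\theta,\frac12)$ and $r=1/\kappa_0\in(1,2]$. The function $y=\cosh^rx$ satisfies

$$y''=r^2y-r(r-1)\cosh^{r-2}x\ge r^2y-r(r-1).$$

Hence $z=y-(1-\kappa_0)-\kappa_0\cosh(rx)$ satisfies $z''\ge r^2z$ and $z(0)=z'(0)=0$. Variation of constants gives $z\ge0$. Using the symmetry of $q$ and taking $x=\kappa_0\lambda$, we get

$$\int e^{\lambda s}dq\le1+\theta(\cosh\lambda-1)\le\cosh(\kappa_0\lambda)^{1/\kappa_0}.$$

The variational formula for KL divergence now gives

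$$\mathrm{KL}(\rho q\|q)\ge\sup_\lambda\big[\lambda\beta-\kappa_0^{-1}\log\cosh(\kappa_0\lambda)\big]=\psi(\beta)/\kappa_0 .$$

The ratio $\psi(x)/x^2$ extends to a continuous positive function on $[-1,1]$, bounded by 1. So there is $\gamma>0$ such that $|\alpha-\beta|\le\gamma|\beta|$ implies $\psi(\alpha)\le(\kappa/\kappa_0)\psi(\beta)$. In the remaining case, $\psi(\alpha)\le\alpha^2\le(1+1/\gamma)^2(\alpha-\beta)^2$. ∎

*Proof of Theorem 2.* We may assume $I(V;H)<\infty$. Let $T_i=(V,H_{<i})$, and let $\rho_i$ be the density of $H_i$ given $T_i$ with respect to $q$. Put

$$D_i=\mathbb E\log\rho_i(H_i),\qquad\beta_i=\mathbb E[H_i\mid T_i],\qquad\alpha_i=\mathbb E[U_i\mid T_i].$$

By the chain rule,

$$\sum_iD_i=I(V;H)+\mathrm{KL}(Q\|Q^*).\tag{2}$$

Since $W_U$ is a product measure, the chain rule also gives

$$I(V;H\mid U)=\sum_i\mathbb E\,\mathrm{KL}\big(\mathrm{law}(H_i\mid T_i,U)\,\big\|\,(1+U_is)q\big).$$

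Apply the variational formula to the $i$-th term with test function $\log\rho_i$. That term is at least $D_i-\mathbb E\log(1+U_i\beta_i)$. Given $T_i$, the mean of $\log(1+U_i\beta)$ is largest at $\beta=\alpha_i$, where it equals $\psi(\alpha_i)$.

Now $I(V;U)=I(V;H)-I(V;H\mid U)$. Using (2), then Lemma 1, then (2) again,

$$I(V;U)\le\sum_i\mathbb E\psi(\alpha_i)-\mathrm{KL}(Q\|Q^*)\le\kappa I(V;H)+K\sum_i\mathbb E(\alpha_i-\beta_i)^2 .$$

By conditional independence, $\alpha_i-\beta_i$ is the conditional mean given $T_i$ of

$$\mathbb E[U_i\mid H]-H_i=\frac{p_i+H_i}{1+p_iH_i}-H_i=\frac{p_i(1-H_i^2)}{1+p_iH_i}.$$

This has absolute value at most $2|p_i|$, which proves the first claim.

For the second, take $V=U_0$ and iterate, using $I(U_0;H_1)\le C$ and $I(U_0;H_{t+1})\le I(U_0;U_t)$. ∎

### 3.2 Training removes redundancy

The next lemma relates redundancy to unused capacity.

**Lemma 2.** *For every $\mu$,*

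$$\mathrm{KL}(Q\|Q^*)\le\theta J(\mu)\le4m\,\|\sqrt F-1\|_{L^2(Q^*)}^2\le4m\,\mathrm{KL}(Q\|Q^*).$$

*Proof.* Given $H_{<i}$, the density of $H_i$ is $1+s\,\mathbb E[p_i\mid H_{<i}]$. Its KL divergence from $q$ is at most its $\chi^2$ divergence, which is $\theta\,\mathbb E[p_i\mid H_{<i}]^2$. The chain rule and Jensen's inequality give the first bound.

Let $F^{(i)}$ be $F$ with $h_i$ negated. By (1) and the inequality $(\sqrt{1+x}-\sqrt{1-x})^2\ge x^2$,

$$\theta\,\mathbb Ep_i^2\le\big\|\sqrt F-\sqrt{F^{(i)}}\big\|_2^2\le4\|\sqrt F-1\|_2^2 .$$

Summing gives the second bound. The third is the standard comparison of Hellinger distance with KL divergence. ∎

Given a GSN, write $(X,U,H)$ for $(X_0,U_0,H_1)$. Let $\pi$ be its law and $\mu$ the law of $U$.

The *Gibbs chain* of $\pi$ is the stationary chain that alternates $\bar H_{t+1}\sim W_{\bar U_t}$ with $(\bar X_{t+1},\bar U_{t+1})\sim\pi(\cdot\mid\bar H_{t+1})$. Its codes follow the code chain of $\mu$. Given the codes, the $\bar X_t$ are independent draws from $\pi(\cdot\mid\bar U_t)$. For a deterministic encoder $U=f(X)$ with its exact decoder, the Gibbs chain is the GSN itself.

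**Lemma 3.** *For every GSN,*

$$\Delta=\mathrm{KL}(Q\|Q^*)+I(U;H\mid X)+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X\mid H)\,\|\,g(\cdot\mid H)\big).\tag{3}$$

*Moreover, the laws of $(X_0,X_t)$ and $(\bar X_0,\bar X_t)$ are within $2t\sqrt\Delta$ in total variation.*

*Proof.* Call the three terms $\Delta_1,\Delta_2,\Delta_3$. Identity (3) follows from

$$L-\mathrm{Ent}(P)=\Delta_3-I(X;H),\qquad I(X;H)=I(U;H)-\Delta_2,\qquad I(U;H)=C-\Delta_1 .$$

By Pinsker's inequality,

$$\mathbb E\,\|W_U-\mathrm{law}(H\mid X)\|_{TV}\le\sqrt{\Delta_2/2}.\tag{4}$$

Consider the *intermediate chain*, which is stationary and alternates draws from $\pi(h\mid x)$ and $\pi(x\mid h)$. Its initial pair has the same law as that of the GSN. Couple the two maximally at each half-step, for as long as they agree.

The probability that they first disagree at a given half-step is at most the mean distance between their kernels under $\pi$. For encoding, this is at most $\sqrt{\Delta_2/2}$, by (4) and convexity. For decoding, it is at most $\sqrt{\Delta_3/2}$.

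The Gibbs chain is itself a GSN, with encoder $\pi(u\mid x,h)$, exact decoder, and the same $\pi$. So the same comparison applies to it. The total error is at most

$$t\big(2\sqrt{\Delta_2/2}+\sqrt{\Delta_3/2}\big)\le2t\sqrt\Delta .\qquad∎$$

The quantity $L+C$ bounds the negative evidence lower bound of a variational autoencoder with prior $Q^*$ (see Alemi et al., 2018). Small $\Delta$ therefore also allows one to sample by decoding $H\sim Q^*$. Tightness of an evidence bound does not in general imply mixing, since a noiseless invertible encoder can be tight and frozen.

It remains to bound $L^*$. This is the classical random coding and soft covering computation (Shannon, 1948; Wyner, 1975; Han and Verdú, 1993).

*Proof of Theorem 1.* Let $S=\log w_u(H)$ with $H\sim W_u$. It is a sum of $m$ independent variables of mean $c$, each with moment generating function $\int(1+s)^{1+\lambda}dq$ for $\lambda>-1$. Hence $\mathbb Ee^{\pm\lambda(S-C)}\le e^{K_0m\lambda^2}$ for $0\le\lambda\le\frac12$ and some $K_0\ge1$. Using $\log(1+x)\le x^\lambda/\lambda$ with $\lambda=A/(2K_0m)$, we obtain

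$$\mathbb E\log\big(1+e^{\pm(S-C)-A}\big)\le\delta_A.\tag{5}$$

(a) Partition the data space into countably many cells of masses $P_j\le e^{-C-A}$. Give the cells independent uniform codewords $Z_j$, and use the exact decoder. By (3), this GSN has

$$\Delta=\sum_jP_j\int w_{Z_j}\log F\,dQ^* .$$

Since $\mathbb E[F\mid Z_j]\le1+P_jw_{Z_j}$, Jensen's inequality and (5) bound its mean by $\delta_A$. Therefore every GSN has $\Delta\le\varepsilon+\delta_A$.

For any GSN, Lemma 2 and (3) give $J(\mu)\le4m\Delta/\theta$. By Theorem 2 and data processing,

$$I(\bar X_0;\bar X_t)\le\kappa^tC+Km\Delta .$$

The quantity $d(t)$ is the total variation distance between the law of $(X_0,X_t)$ and $P\otimes P$. Pinsker's inequality and Lemma 3 now give the stated bound.

(b) Give the $M\le e^{C-A}$ support points independent uniform codewords, and use the exact decoder $P(x)w_{Z_x}/F$. Jensen's inequality, applied first to the other codewords and then to $x$, bounds the mean loss by

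$$\sum_xP(x)\,\mathbb E\log\Big(1+\frac{e^{-S}}{P(x)}\Big)\le\mathbb E\log(1+Me^{-S})\le\delta_A .$$

So the given GSN has $L\le\varepsilon+\delta_A$.

Run beside it a copy whose encoder is always fed $X_0$. By the condition on $H_0$, every pair $(X_0,H_s)$ in the copy has the law of $(X_0,H_1)$. The two chains agree until the decoder first outputs something other than $X_0$. In the copy, each step does so with probability $\mathbb E[1-g(X_0\mid H_1)]\le L$. A union bound finishes the proof. ∎

### 3.3 The mixing curve does not depend on the data

Closer to the optimum, $d(t)$ can be computed asymptotically. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Fix $a\in(0,1]$.* **If** *a GSN has $\Delta\le e^{-am}$,* **then**

$$\max_{1\le t\le m}\Big|\,d(t)-\Big(2\Phi\big(\tfrac12\theta^t\sqrt m\big)-1\Big)\Big|=o(1)$$

*as $m\to\infty$, uniformly over data distributions and networks.*

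The distance thus falls from near 1 to near 0 within $O(1)$ steps of

$$t^*=\frac{\log m}{2\log(1/\theta)} .$$

This is the cutoff profile of random walk on the hypercube (Diaconis et al., 1990). By Theorem 1, the hypothesis holds for some $a$ whenever the min-entropy is at least $C+\Omega(m)$ and $\varepsilon\le e^{-\Omega(m)}$.

*Proof.* We show that the $t$-step density of the code chain with respect to $\mu$ is close to

$$\Lambda_t(u,v)=\prod_i(1+\theta^tu_iv_i)=\sum_{S\subseteq[m]}\theta^{t|S|}\chi_S(u)\chi_S(v),$$

where $\chi_S(u)=\prod_{i\in S}u_i$.

Write $h^S=\prod_{i\in S}h_i$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu)$. For a function $\varphi$ on the cube, put

$$F_\varphi=\sum_u\mu(u)\varphi(u)w_u=\sum_S\langle\varphi,\chi_S\rangle h^S .$$

By (3) and Pinsker's inequality, $\delta:=\|F-1\|_{L^1(Q^*)}\le2e^{-am/2}$.

*Step 1: low-degree characters are nearly eigenfunctions.* Since $\mathbb E[H^S\mid U]=\theta^{|S|}\chi_S(U)$,

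$$|\langle1,\chi_S\rangle|\le\theta^{-|S|}\delta\qquad(S\ne\emptyset).\tag{6}$$

Consider the operator on $L^1(q)$ that sends $\xi$ to the function $s\mapsto\theta^{-1}\int s'\xi(s')\,q(ds')+s\int\xi\,dq$. It has norm at most $2/\theta$. It sends $1+us$ to $u(1+us)$, and $1$ to $s$.

Applied in each coordinate of $S$, it sends $F$ to $F_{\chi_S}$ and $1$ to $h^S$. Hence

$$\mathbb E\,\big|\mathbb E[\chi_S(U)\mid H]-H^S\big|=\|F_{\chi_S}-h^SF\|_1\le2(2/\theta)^{|S|}\delta .$$

Take conditional expectations given $U$ and iterate. Since $\Gamma$ contracts $L^1(\mu)$,

$$\|\Gamma^n\chi_S-\theta^{n|S|}\chi_S\|_{L^1(\mu)}\le2n(2/\theta)^{|S|}\delta.\tag{7}$$

*Step 2: one step removes high degrees.* Let $\eta=a\theta/4$. Define a slightly cleaner channel with output $G$. Independently for each $i$, the output $G_i$ is a tagged copy of $U_i$ with probability $\eta$, and an ordinary noisy output otherwise. Applying the noise to the tagged coordinates turns $G$ into $H$.

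Let $\mathbb E^*$ refer to this experiment with uniform $U$. Relative to the resulting law of $G$, the density of $G$ given $U=u$ is $\prod_i(1+u_iG_i)$. Let $F'$ be the density of $G$ when $U\sim\mu$.

Extend any $\xi\in L^1(q)$ to tagged values $v=\pm1$ by the formula $\int\xi(s)(1+vs/\theta)\,dq$. This extension has $L^1$ norm at most $1+\eta/\theta$, and it preserves the functions $1$ and $1+us$. Applying it in all coordinates gives

$$\|F'-1\|_1\le e^{\eta m/\theta}\delta\le\delta':=2e^{-am/4}.$$

For $|\varphi|\le1$, let $B_\varphi(G)=\mathbb E[\varphi(U)\mid G]$, taken to be 0 where $F'=0$. Let $N_\varphi=\mathbb E^*[B_\varphi\mid H]$. Since $F_\varphi=\mathbb E^*[F'B_\varphi\mid H]$,

$$|N_\varphi|\le1,\qquad\|F_\varphi-N_\varphi\|_1\le\delta'.\tag{8}$$

Every mean-zero $\xi\in L^2(q)$ satisfies

$$\big\|\mathbb E^*[\xi(H_i)\mid G_i]\big\|_2^2=(1-\eta)\|\xi\|_2^2+\eta\Big(\int s\xi\,dq\Big)^2\le\lambda^2\|\xi\|_2^2,$$

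where $\lambda^2=1-\eta(1-\theta)<1$.

Let $\Pi$ project onto the Efron–Stein components of order at most $k$ under $Q^*$. Conditional expectation given $G$ is a tensor product of one-coordinate operators. It therefore keeps distinct components orthogonal, and multiplies the norm of a component of order $j$ by at most $\lambda^j$ (see Mossel, 2010). By duality,

$$\|N_\varphi-\Pi N_\varphi\|_2\le\lambda^k .$$

Put $D=\sum_{j\le k}\binom mj2^j$. Then $\Pi$ has norm at most $D$ on $L^1$, and $|\Pi F_\varphi|\le D$.

Now let $|\varphi|,|\varphi'|\le1$. We have $\langle\varphi',\Gamma\varphi\rangle=\int F_\varphi\,(F_{\varphi'}/F)\,dQ^*$, with $0/0=0$. The ratio $F_{\varphi'}/F$ is bounded by 1 and lies within $2\delta'$ of $N_{\varphi'}$ in $L^1$. Using (8), replace the integral successively by

$$\int N_\varphi N_{\varphi'},\qquad\int(\Pi N_\varphi)N_{\varphi'},\qquad\int(\Pi F_\varphi)N_{\varphi'},\qquad\int(\Pi F_\varphi)F_{\varphi'}.$$

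The four errors are at most $3\delta'$, $\lambda^k$, $D\delta'$ and $D\delta'$. The last integral equals $\sum_{|S|\le k}\theta^{|S|}\langle\varphi,\chi_S\rangle\langle\varphi',\chi_S\rangle$. Taking the supremum over $\varphi'$ gives

$$\Big\|\Gamma\varphi-\sum_{|S|\le k}\theta^{|S|}\langle\varphi,\chi_S\rangle\chi_S\Big\|_{L^1(\mu)}\le\lambda^k+5D\delta'.\tag{9}$$

*Step 3: the kernel.* Take $k=\lfloor\gamma m\rfloor$, with $\gamma>0$ so small that $D(2/\theta)^k\delta'\le e^{-am/8}$ for large $m$. Choose a constant $n_0$ with $em\theta^{n_0}/k\le\frac12$. For $n\ge n_0$, the terms of $\Lambda_n$ of degree above $k$ have total absolute value at most

$$\sum_{j>k}(em\theta^n/j)^j\le2^{-k}.$$

Regard $\Lambda_n$ as an integral operator with respect to $\mu$. Its kernel is nonnegative, so (6) shows that its norm on $L^1(\mu)$ is $1+o(1)$. Apply $\Gamma^{n-1}$ to (9) and use (7). For some $b>0$ and all large $m$,

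$$\|(\Gamma^n-\Lambda_n)\varphi\|_{L^1(\mu)}\le e^{-2bm}\|\varphi\|_\infty\qquad(n_0\le n\le m).\tag{10}$$

Let $t_0=\lceil\log\log m\rceil$, and let $\varphi_u$ be the density of $\Gamma^{t_0}(u,\cdot)$ with respect to $\mu$. By Theorem 2 and Lemma 2,

$$\mathbb E\log\varphi_{\bar U_0}(\bar U_{t_0})=I(\bar U_0;\bar U_{t_0})=o(m).$$

The negative part of this logarithm has mean at most 1. By Markov's inequality, the part of $\varphi_u$ on $\{\varphi_u>e^{bm}\}$ has mass $o(1)$, on average over $u\sim\mu$. Applying (10) to the rest gives

$$\mathbb E_{u\sim\mu}\|(\Gamma^n-\Lambda_n)\varphi_u\|_{L^1(\mu)}=o(1).$$

By reversibility, $\Gamma^n\varphi_u$ is the density of $\Gamma^{t_0+n}(u,\cdot)$. Also $\langle\varphi_u,\chi_S\rangle=\Gamma^{t_0}\chi_S(u)$. So (7) and the tail bound above show that $\Lambda_n\varphi_u(v)$ is within $o(1)$ of $\Lambda_{t_0+n}(u,v)$ in $L^1(\mu\otimes\mu)$.

Therefore, uniformly for $t_0+n_0\le t\le m$,

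$$\|\mathrm{law}(\bar U_0,\bar U_t)-\mu\otimes\mu\|_{TV}=\mathbb E\,(1-\Lambda_t(U,V))_++o(1),\tag{11}$$

where $U$ and $V$ are independent with law $\mu$.

*Step 4: the profile.* Let $Z=m^{-1/2}\sum_iU_iV_i$. By (6), each fixed moment of $Z$ is within $o(1)$ of its value for independent signs. Hence $Z$ converges in law to a standard normal variable $N$. With $r=\theta^t$,

$$\log\Lambda_t(U,V)=\sqrt m\,\mathrm{artanh}(r)\,Z+\tfrac m2\log(1-r^2).$$

Take any sequence of instances and times along which $r\sqrt m\to z\in[0,\infty]$. If $z$ is finite, (11) tends to

$$\mathbb E\,(1-e^{zN-z^2/2})_+=2\Phi(z/2)-1.$$

If $z=\infty$, then $\Lambda_t\to0$ in probability and (11) tends to 1. Earlier times are covered because the left side of (11) is nonincreasing in $t$ and $\theta^{t_0+n_0}\sqrt m\to\infty$.

*Step 5: back to the data.* Let $U'$ be an independent redraw of $U$ given $X$. Distinct codes satisfy $\|W_u-W_{u'}\|_{TV}\ge\tau$. So (4) gives $\Pr[U\ne U']\le\sqrt{2\Delta}/\tau$.

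Data processing in both directions now shows that the distance of $(\bar X_0,\bar X_t)$ from $P\otimes P$ is within $o(1)$ of the left side of (11). Lemma 3 transfers the result to the GSN. ∎

### 3.4 Local optima and arbitrary starting points

So far we have assumed a nearly optimal loss and a typical starting point. Neither is needed when the encoder is locally optimal.

Let $P$ have finite support. Call a deterministic encoder $U=f(X)$ *locally optimal* if replacing one value $f(x)$ by any other codeword, and refitting the decoder exactly, cannot lower the loss. Call the noise *regular* if

$$\ell(s)=-\log(1-|s|)$$

has a finite exponential moment of some positive order under $q$. Salt-and-pepper and Gaussian noise are regular. Pure dropout is not.

**Theorem 4.** *Fix $a\in(0,1]$ and a regular noise, and let $m$ be large enough.* **If** *$P$ has finite support and $P(x)\le e^{-C-am}$ for all $x$,* **and** *$f$ is locally optimal,* **then** *the GSN formed by $f$ and its exact decoder satisfies:*

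1. *$\Delta\le e^{-bm}$, so that Theorem 3 applies;*
2. *the chain $(X_t)$ has spectral gap at least $b$;*
3. *$\|\mathrm{law}(X_t\mid X_0=x)-P\|_{TV}\le e^{-bm}$ for every $x$ and every $t\ge Km$.*

The idea is that a set of codewords that traps the chain must be internally redundant. Flipping a predictable bit of one of its codewords would then lower the loss.

*Proof.* Write $\mathbb E_u$ for expectation under $W_u$, and put $\epsilon_0=e^{-C-am}$. By (3), $f$ locally minimizes

$$\Delta=\mathcal E(F):=\int F\log F\,dQ^* .$$

We need one concentration bound. Any nonzero nonnegative combination $G$ of the functions $w_v$ factors as in (1), and $|\log(1+ph_i)|\le\ell(h_i)$ for $|p|\le1$. Under $W_u$, the Doob martingale of $\log G$ thus has increments bounded in absolute value by $\ell(H_i)+\mathbb E_u\ell(H_i)$.

By regularity, the conditional moment generating function of each increment is at most $e^{K\lambda^2}$ for small $|\lambda|$. Chernoff's bound gives, for each fixed $\xi>0$,

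$$W_u\big(|\log G-\mathbb E_u\log G|>\xi m\big)\le2e^{-b_\xi m}.\tag{12}$$

*Step 1: every input has well-covered outputs.* Fix $x$ and put $G=F-P(x)w_{f(x)}$. For any $u$,

$$\mathcal E(G+P(x)w_u)-\mathcal E(G)=P(x)\Big(1+\int_0^1\mathbb E_u\log\big(G+tP(x)w_u\big)\,dt\Big).$$

By local optimality, this is smallest at $u=f(x)$. We have $G+tP(x)w_{f(x)}\ge tF$ and $G+tP(x)w_u\le F+\epsilon_0w_u$. Hence

$$\mathbb E_u\log(F+\epsilon_0w_u)\ge\mathbb E_{f(x)}\log F-1 .$$

Averaging over $x\sim P$ shows that the left side is at least $\Delta-1\ge-1$.

Apply (12) to $F+\epsilon_0w_u$ and to $w_u$, recalling that $\mathbb E_u\log w_u=C$. For each fixed $\xi\le a/4$, all large $m$, and **every** $u\in\{\pm1\}^m$,

$$W_u\Big(F\ge e^{-2\xi m}\ \text{ and }\ \epsilon_0w_u/F\le e^{-am/4}\Big)\ge1-4e^{-b_\xi m}.\tag{13}$$

*Step 2: flipping one bit.* Let $u=f(x)$, let $u'$ be $u$ with bit $i$ flipped, and put $\tilde F=F+P(x)(w_{u'}-w_u)$. Local optimality and convexity give

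$$0\ge\mathcal E(F)-\mathcal E(\tilde F)\ge\int(F-\tilde F)\log\tilde F\,dQ^* .$$

Thus $\mathbb E_u\log\tilde F\le\mathbb E_{u'}\log\tilde F$, and so

$$\mathbb E_u\log F-\mathbb E_{u'}\log F\le\mathbb E_u\log\frac F{\tilde F}+\mathbb E_{u'}\log\frac{\tilde F}F.\tag{14}$$

On the events (13) for $u$ and $u'$ respectively, with $\xi=a/4$, each integrand on the right is at most $2e^{-am/4}$. Elsewhere it is at most $2\ell(h_i)$, because $F$ and $\tilde F$ have the same marginal on $h_{-i}$. By Cauchy–Schwarz, the right side of (14) is at most $\delta:=e^{-b_1m}$ for some $b_1>0$.

By (1), the left side of (14) equals $u_i\,\mathbb E_u\,\omega(p_i)$, where

$$\omega(p)=2\int s\,\mathrm{artanh}(ps)\,dq .$$

This function is odd. Convexity of artanh on $[0,1)$ gives $2\theta p\le\omega(p)\le\omega(1)p$ for $0\le p\le1$, and regularity gives $\omega(1)<\infty$.

Let $\nu$ be any law on the codewords in use. Write $\mathbb E_\nu$ for expectation when $U\sim\nu$, and put $p_i^\nu=\mathbb E_\nu[U_i\mid H_{-i}]$. Averaging over $u\sim\nu$ yields

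$$\mathbb E_\nu\big[p_i^\nu\,\omega(p_i)\big]\le\delta.\tag{15}$$

Taking $\nu=\mu$ gives $J(\mu)\le m\delta/(2\theta)$. Lemma 2 then gives $\Delta\le m\delta/2$, which is claim 1.

*Step 3: a trap cannot be very small.* Let $B$ be a set of codewords with $0<\mu(B)\le\frac12$, and let $\nu=\mu(\cdot\mid B)$. Its escape probability is

$$\zeta=\Pr[U_1\notin B\mid U_0\in B]=\frac{\mathbb E\,\mathrm{Var}(1_B(U)\mid H)}{\mu(B)} .$$

Both one-unit output laws dominate $(1-|s|)q$, which has mass $1-\tau$. We may therefore generate $H_i$ using an independent coin that, with probability $1-\tau$, makes it ignore $U_i$. Revealing the coin can only lower the mean conditional variance, so

$$\mathbb E\,\mathrm{Var}(1_B\mid H)\ge(1-\tau)\,\mathbb E\,\mathrm{Var}(1_B\mid H_{-i}).$$

Since $|p_i-p_i^\nu|\le2\mu(B^c\mid H_{-i})$, it follows that

$$\mathbb E_\nu(p_i-p_i^\nu)^2\le4\,\mathbb E_\nu\,\mu(B^c\mid H_{-i})=\frac{4\,\mathbb E\,\mathrm{Var}(1_B\mid H_{-i})}{\mu(B)}\le\frac{4\zeta}{1-\tau}.$$

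For all $y,p\in[-1,1]$,

$$y\,\omega(p)\ge\theta y^2-(\theta+\omega(1))(y-p)^2 .$$

When $yp\ge0$, this follows from $y\omega(p)\ge2\theta yp$. When $yp<0$, it follows from $|y|,|p|\le|y-p|$.

Substitute this into (15), sum over $i$, and apply Lemma 2 to $\nu$. Writing $Q^\nu=F^\nu Q^*$ for the output law of $\nu$, we get

$$\mathrm{KL}(Q^\nu\|Q^*)\le\theta J(\nu)\le Km(\zeta+\delta).$$

Suppose $\zeta\le\frac14$. Under $Q^\nu$ we then have three bounds:

- $\mu(B\mid H)=\mu(B)F^\nu/F\ge\frac12$ with probability at least $\frac12$, by Markov's inequality.
- $\log F^\nu\le4(\mathrm{KL}(Q^\nu\|Q^*)+1)$ with probability at least $\frac34$, again by Markov's inequality.
- $F\ge e^{-2\xi m}$ with probability above $\frac34$, by (13) with $\xi=\min(a/4,b_1/10)$.

The three events have a common point. Evaluating there gives

$$\log\frac1{\mu(B)}\le\frac{b_1m}5+Km(\zeta+\delta)+5 .$$

So if $\zeta$ is below a small enough constant, then $\mu(B)\ge e^{-b_1m/2}$.

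*Step 4: a trap cannot be large either.* Suppose $\mu(B)\ge e^{-b_1m/2}$. Put $V=1_B(U_0)$ and $V'=1_B(U_1)$, and let $\mathsf h$ be the binary entropy function. Stationarity gives $\Pr[V\ne V']=2\zeta\mu(B)$. By Fano's inequality and Theorem 2,

$$\mathsf h(\mu(B))-\mathsf h(2\zeta\mu(B))\le I(V;V')\le\kappa\,\mathsf h(\mu(B))+Kme^{-b_1m}.$$

The last term is $o(\mathsf h(\mu(B)))$. For $0<x\le\frac12$, the bounds $\mathsf h(y)\le y\log(e/y)$ and $\mathsf h(x)\ge x\log(1/x)$ give

$$\frac{\mathsf h(2\zeta x)}{\mathsf h(x)}\le2\zeta\Big(1+\frac{\log(e/(2\zeta))}{\log2}\Big).$$

The right side tends to 0 with $\zeta$. Since $\kappa<1$, $\zeta$ is bounded below by a positive constant.

Together, Steps 3 and 4 show that every $B$ has $\zeta\ge\zeta_0$ for a constant $\zeta_0>0$. For a reversible chain, such a bound implies a spectral gap of at least $\zeta_0^2/2$ (Sinclair and Jerrum, 1989). The data chain has the same nonzero eigenvalues as $\Gamma$, and these are positive. This proves claim 2.

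Finally, start at any $x$ and put $u=f(x)$. The law of $H_1$ has density $w_u/F$ with respect to $Q$. By (13), this density is at most $2^me^{am/2}$ outside an event of probability $e^{-bm}$. So the law of $X_1$ is a measure with density at most $e^{Km}$ with respect to $P$, plus a remainder of mass at most $e^{-bm}$.

Claim 2 bounds the distance at time $t$ by $e^{Km}(1-b)^{t-1}+e^{-bm}$. This gives claim 3. ∎

## 4 Example: noisy tanh units

To allow back-propagation, Bengio et al. (2014) use real-valued units. Each applies tanh to a noisy activation and then adds Gaussian noise of standard deviation $\sigma=2$.

We model this by letting the encoder output any $V\in[-1,1]^m$ and setting $H\sim W_V:=N(V,\sigma^2I)$. Noise before the tanh is part of the encoder. Let $q$, $\theta$, $c$ and $Q^*$ be those of the Gaussian channel with inputs $\pm1$. The loss forces such units to saturate, which reduces them to binary units.

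**Proposition 1.** **If** *$\sigma>1$,* **then** *Theorems 1 and 3 hold for encoders with values in $[-1,1]^m$, with $Kt\sqrt\Delta$ in place of $2t\sqrt\Delta$.*

*Proof.* The divergence of $N(v,\sigma^2)$ from the equal mixture of $N(\pm1,\sigma^2)$ is

$$D(v)=\frac{v^2+1}{2\sigma^2}-\mathbb E\log\cosh\frac{v+\sigma N}{\sigma^2},$$

where $N$ is standard normal. This function is even, $D(1)=c$, and $D''\ge\sigma^{-2}-\sigma^{-4}$. Hence, for $|v|\le1$,

$$c-D(v)\ge(1-\sigma^{-2})\frac{1-v^2}{2\sigma^2}\ge(1-\sigma^{-2})\frac{(1-|v|)^2}{2\sigma^2}.$$

Identity (3) holds with $V$ in place of $U$ and one more nonnegative term, $\mathbb E\sum_i(c-D(V_i))$. Put $U=\mathrm{sign}\,V$, with $\mathrm{sign}\,0=1$. The display above gives

$$\mathbb E\,\mathrm{KL}(W_V\|W_U)\le K\Delta .$$

Let $\pi$ be the law of $(X,U,H)$. Let $\tilde\pi$ be the law obtained by keeping $(X,U)$ and redrawing $H\sim W_U$. These laws are within $K\sqrt\Delta$ in both total variation and Hellinger distance.

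By the triangle inequality, the output law of $\tilde\pi$ is within $K\sqrt\Delta$ of $Q^*$ in both distances. Lemma 2 then gives $J\le Km\Delta$. The triangle inequality also gives (4) for $\tilde\pi$, with right side $K\sqrt\Delta$.

The mean distance between the conditionals of two joint laws is at most twice the distance between those laws. So the coupling of Lemma 3 passes from the GSN to the intermediate chain of $\pi$, then to that of $\tilde\pi$, and then to the Gibbs chain of $\tilde\pi$. The total error is at most $Kt\sqrt\Delta$.

These are the only properties of the GSN used in the mixing bounds. The bounds on $L^*$ remain valid because binary encoders are still allowed, and the freezing argument is unchanged. ∎

For $\sigma=2$, one has $c\approx0.11$ nats and $\theta\approx0.2$. A layer of 1000 such units has its threshold near 110 nats, and the formula for $t^*$ gives about two steps.

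These numbers illustrate the formulas and do not describe the experiments of Bengio et al. (2014). Those used factorial decoders and injected no noise into the first hidden layer.

## 5 Conclusion

Reconstruction loss contains no term that asks a chain to mix. For binary units with independent symmetric noise, we have shown that its minimizers mix anyway once the min-entropy of the data sufficiently exceeds the capacity. Training removes the redundancy that the chain would need in order to remember its starting point. When the support of the data fits within the capacity, the same training builds an error-correcting code and stops the chain.

The results have limits. They require a decoder expressive enough to approach the optimum, which a factorial decoder generally is not. They also concern the population loss: applied to a training set with far fewer than $e^C$ examples, Theorem 1(b) says that an unrestricted network memorizes it. For inexact decoders, our bounds hold at finite times and say nothing about the stationary law.

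Two quantitative questions remain. We do not know whether excess loss $o(1/m)$ can be relaxed to $o(1)$ when the decoder is exact. Nor do we know whether the worst-case bound $O(m)$ for local optima can be lowered to $O(\log m)$.
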